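# Dynamical regression in function spaces with unknown ARH(1) errors: exact conditions for strong consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear regression in a Hilbert space is studied, under operator regressors and ARH(1) errors of unknown distribution. A regularized plug-in generalized least-squares estimator is proved to be strongly consistent as soon as the information diverges in every direction, however slowly. For Gaussian errors this condition is necessary, even when their distribution is known. A second estimator is strongly consistent whenever any weakly consistent estimator exists, including one that knows the error distribution. Only second moments are required, and no conditions on eigenvalues or eigenvectors are imposed. Both results hold when the regressor norms have a nondecreasing envelope $a_n\ge1$ with $\sum a_n^{-2}=\infty$. This series test is shown to be exact. It is also shown that no convergence rate is possible at this level of generality.

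**Keywords:** ARH(1) errors · adaptive estimation · generalized least squares · kernel regressors · strong consistency

**Mathematics Subject Classification:** 62J05 · 62M10 · 62R10

## 1 Introduction

In finite-dimensional regression with a fixed design, least squares is consistent when the smallest eigenvalue of the information matrix diverges. Drygas (1976) treats weak consistency, and Lai, Robbins and Wei (1979) obtain strong consistency for a large class of errors. For scalar responses and a parameter in a Hilbert space, Li (1984) characterizes the bounded linear functionals that can be consistently estimated. Adaptation to an unknown error density in regular finite-dimensional models is studied by Bickel (1982).

With a functional response, the error covariance has no bounded inverse. It can then determine whether the parameter is estimable at all, so not knowing it is a more serious obstacle. Harrach, Jahn and Potthast (2020) consider one compact operator, observed repeatedly under independent errors of unknown distribution. They obtain convergence in probability and almost surely, as well as rates under source conditions.

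Time-varying operator regressors with ARH(1) errors (Bosq, 2000) are studied by Ruiz-Medina, Miranda and Espejo (2019), cited below as RME. Their Theorem 2 states the strong consistency of generalized least squares (GLS) with known covariance. It assumes simple covariance eigenvalues, a compact self-adjoint autocorrelation operator, and information growing at least linearly, uniformly over directions. Their plug-in version also needs a truncation order governed by the unknown eigenvalue gaps. Ovalle-Muñoz and Ruiz-Medina (2024) use the same conditions for long-memory errors on manifolds. With Hilbert–Schmidt regressors, however, these conditions can only hold in finite dimension (Remark 2).

The present paper replaces them by exact conditions.

- With known covariance, regularized GLS is strongly consistent if the information diverges in each direction. For Gaussian errors this is necessary (Theorem 1).
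- The same information condition suffices when the error distribution is unknown (Theorem 2).
- One estimator is strongly consistent under every ARH(1) distribution for which the parameter is estimable at all (Theorem 3).
- The growth restriction $\sum a_n^{-2}=\infty$ used in Theorems 2 and 3 cannot be weakened, and no rate can be added to them (Theorem 4).

The main contribution is Theorems 2–4. Theorem 1 is an operator analogue of Li's criterion. Proposition 1, which recovers the theorem of RME with a rate, uses a classical orthogonal-series argument. Other borrowed ideas are the dependence coefficients of Wu (2005), the stability of penalized minimizers (Bousquet and Elisseeff, 2002), and kernel embeddings of distributions (Gretton et al., 2012). The counterexample combines a staged construction, in the tradition of Ornstein and Weiss (1990), with the fact that a random high-dimensional linear signal resembles independent noise (see Verzelen and Gassiat, 2018).

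Section 2 sets up the model. Section 3 deals with known covariance, and Section 4 with unknown error distribution. Sharpness is proved in Section 5, and Section 6 discusses the scope of the results.

## 2 The model

Let $H$ be a real separable Hilbert space and $K=H^p$. The observations are

$$Y_n=X_n^1(\beta_1)+\dots+X_n^p(\beta_p)+\varepsilon_n=X_n\beta+\varepsilon_n,\qquad n\ge1,\tag{1}$$

where $\beta\in K$ and the $X_n:K\to H$ are known bounded linear operators. Hilbert–Schmidt kernel regressors are a special case. Random regressors independent of the errors are covered by conditioning. The errors are always centered, with $E\|\varepsilon_n\|^2<\infty$.

Write $\mathbf Y_m,\boldsymbol\varepsilon_m\in H^m$ and $\mathbf X_m:K\to H^m$ for the first $m$ responses, errors and regressors. Let $\mathbf C_m$ be the covariance operator of $\boldsymbol\varepsilon_m$. Fix an orthonormal basis $\{e_i\}$ of $K$. Denote by $P_k$ the projector onto its first $k$ elements, and by $B_k$ the closed ball of radius $k$ in $K$. In finite dimension, coordinate indices stop at the dimension.

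An *estimator* is a sequence of Borel maps $T_N:H^N\to K$. It is weakly (strongly) consistent if, for every $\beta\in K$, $\|T_N(\mathbf Y_N)-\beta\|\to0$ in probability (almost surely). For a given design and error distribution, $\beta$ is called *estimable* if a weakly consistent estimator exists. That estimator may depend on the error distribution.

**Assumption B1.** $\varepsilon_n=F(\delta_n,\delta_{n-1},\dots)$, where $F$ is measurable and $\{\delta_n\}_{n\in\mathbb Z}$ is i.i.d. Moreover,

$$\Theta:=\sum_{j\ge0}\theta_j<\infty,\qquad\theta_j=(E\|\varepsilon_j-\varepsilon_j'\|^2)^{1/2},$$

where $\varepsilon_j'$ is obtained by replacing $\delta_0$ with an independent copy.

**Remark 1.** Let $\varepsilon_n=\rho(\varepsilon_{n-1})+\delta_n$ be a stationary ARH(1) process, with centered i.i.d. innovations, $E\|\delta_0\|^2<\infty$, and $\|\rho^{j_0}\|<1$ for some $j_0$. Then $\theta_j\le\|\rho^j\|(2E\|\delta_0\|^2)^{1/2}$, so B1 holds. The bounded operator $\rho$ need not be compact or self-adjoint.

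Put $\varepsilon_{t,m}=(\varepsilon_{t-m+1},\dots,\varepsilon_t)$.

**Lemma 1.** *Assume B1. Let $Z=\sum_th_t(\varepsilon_{t,m})$ be a finite sum, where each $h_t$ is an $L_t$-Lipschitz map from $H^m$ into a common separable Hilbert space. Then*

$$E\|Z-EZ\|^2\le m^2\Theta^2\sum_tL_t^2.$$

*Proof.* Let $\mathcal A_i=\sigma(\delta_j,\ j\le i)$, and obtain $Z^{(i)}$ by replacing $\delta_i$ with an independent copy. The variable $Z-EZ$ is the sum over $i\in\mathbb Z$ of the orthogonal terms

$$E[Z|\mathcal A_i]-E[Z|\mathcal A_{i-1}]=E[Z-Z^{(i)}|\mathcal A_i].$$

The $i$-th term has $L^2$ norm at most $\sum_tL_t\sum_{l=0}^{m-1}\theta_{t-l-i}$, where $\theta_j=0$ for $j<0$. Young's convolution inequality gives the result. ∎

The *information* in the direction $b\in K$ is

$$\mathcal I_m(b)=\sup_{u\in H^m}\{2\langle u,\mathbf X_mb\rangle-\langle\mathbf C_mu,u\rangle\},\qquad\mathcal I(b)=\sup_m\mathcal I_m(b).\tag{2}$$

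Thus $\mathcal I_m(b)=\|\mathbf C_m^{-1/2}\mathbf X_mb\|^2$ if $\mathbf X_mb$ lies in the range of $\mathbf C_m^{1/2}$, and $\mathcal I_m(b)=\infty$ otherwise.

**Assumption B2.** $\mathcal I(b)=\infty$ for every $b\ne0$.

Under B1, Lemma 1 gives $\|\mathbf C_m\|\le\Theta^2$. Hence B2 holds if $\sum_n\|X_nb\|^2=\infty$ for all $b\neq0$.

Assumption B2 is much weaker than this. Take i.i.d. errors whose covariance has eigenvalues $\lambda_n>0$ and eigenvectors $\phi_n$. Let $X_nb=\lambda_n^{1/2}\langle b,e_{i(n)}\rangle\phi_n$, where $i(n)$ takes every value infinitely often. Then B2 holds, although $\sum_n\|X_n\|^2<\infty$.

**Remark 2.** Assumption A5 of RME gives $\|(\mathbf X_N^*\mathbf C_N^{-1}\mathbf X_N)^{-1}\|=O(1/N)$. Their plug-in assumption $\widetilde{A5}$ gives $\|(\mathbf X_N^*\mathbf X_N)^{-1}\|=O(1/N)$. Each implies B2.

Their Assumption A6 makes $\mathbf X_N^*\mathbf C_N^{-1}$ bounded. For compact regressors, both $\mathbf X_N^*\mathbf C_N^{-1}\mathbf X_N$ and $\mathbf X_N^*\mathbf X_N$ are then compact. So A5–A6 force $\dim H<\infty$, and so does $\widetilde{A5}$ alone.

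## 3 Functional regression parameter estimation

Let $A$ be a bounded nonnegative self-adjoint operator on $H^m$, used as a working covariance. Put $D=A+m^{-1}I$, and define

$$\begin{aligned}U_{k,m}(A)&=P_k(I+\mathbf X_m^*D^{-1}\mathbf X_m)^{-1}\mathbf X_m^*D^{-1},\\ r_{k,m}(A)&=\operatorname{tr}\big[P_k(I+\mathbf X_m^*D^{-1}\mathbf X_m)^{-1}\big].\end{aligned}\tag{3}$$

The statistic $U_{k,m}(A)\mathbf Y_m$ is the projection of the minimizer of $\|D^{-1/2}(\mathbf Y_m-\mathbf X_mb)\|^2+\|b\|^2$.

For $u=(u_i)_{i\le k}$, with $u_i\in H^m$, consider

$$J_A(u)=\sum_{i\le k}\big\{\|\mathbf X_m^*u_i-e_i\|^2+\langle Au_i,u_i\rangle+m^{-1}\|u_i\|^2\big\}.\tag{4}$$

Its minimizer is

$$u_i=(\mathbf X_m\mathbf X_m^*+D)^{-1}\mathbf X_me_i=D^{-1}\mathbf X_m(I+\mathbf X_m^*D^{-1}\mathbf X_m)^{-1}e_i.$$

Consequently,

$$U_{k,m}(A)y=\sum_{i\le k}\langle u_i,y\rangle e_i,\qquad r_{k,m}(A)=\min J_A.\tag{5}$$

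In particular, $r_{k,m}(A)$ is nondecreasing in $A$.

Let $\eta$ be a random element of $H^m$, not necessarily centered, with $E[\eta\otimes\eta]=A$. The $i$-th coordinate of $U_{k,m}(A)(\mathbf X_m\beta+\eta)-P_k\beta$ is $\langle\mathbf X_m^*u_i-e_i,\beta\rangle+\langle u_i,\eta\rangle$. By the Cauchy–Schwarz inequality,

$$E\|U_{k,m}(A)(\mathbf X_m\beta+\eta)-P_k\beta\|^2\le(1+\|\beta\|^2)\,r_{k,m}(A).\tag{6}$$

**Lemma 2.** *Under B2, $r_{k,m}(\mathbf C_m)\to0$ as $m\to\infty$, for every $k$.*

*Proof.* The pairs $(\mathbf X_m^*u,\langle u,\boldsymbol\varepsilon_m\rangle)$, with $m\ge1$ and $u\in H^m$, form a linear subspace $\mathcal G$ of $K\times L^2(P)$. If $(b,-\xi)\perp\mathcal G$, then $\langle u,\mathbf X_mb\rangle=E[\xi\langle u,\boldsymbol\varepsilon_m\rangle]$ for all $m$ and $u$. By (2), $\mathcal I(b)\le E\xi^2$, so $b=0$.

Therefore $(e_i,0)$ lies in the closure of $\mathcal G$. The first two terms of (4) can thus be made arbitrarily small, for some $m$ and $u$. Extend that $u$ by zeros and let $m\to\infty$. ∎

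### 3.1 Strong consistency

**Theorem 1.** *(i) Assume B2, and choose $m_1<m_2<\cdots$ with $r_{k,m_k}(\mathbf C_{m_k})\le k^{-2}$. The estimator equal to $U_{k,m_k}(\mathbf C_{m_k})\mathbf Y_{m_k}$ for $m_k\le N<m_{k+1}$ is strongly consistent.*

*(ii) If the error process is Gaussian and $\beta$ is estimable, then B2 holds.*

*Proof.* (i) By (6), $\sum_kE\|U_{k,m_k}(\mathbf C_{m_k})\mathbf Y_{m_k}-P_k\beta\|^2<\infty$. Also, $P_k\beta\to\beta$.

(ii) Suppose that $b\neq0$ and $\mathcal I(b)<\infty$. By the Cameron–Martin formula, the law of $\mathbf Y_N$ under $\beta=b$ has a density with respect to its law under $\beta=0$, with second moment $\exp\mathcal I_N(b)$. Hence

$$P_{\beta=b}(S)^2\le e^{\mathcal I(b)}P_{\beta=0}(S)$$

for every event $S$ determined by $\mathbf Y_N$. Taking $S=\{\|T_N-b\|<\|b\|/2\}$ shows that no $T_N$ is consistent at both $0$ and $b$. ∎

### 3.2 The unregularized estimator

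Let $\mathcal G_N$ be the closure in $K\times L^2(P)$ of $\{(\mathbf X_N^*u,\langle u,\boldsymbol\varepsilon_N\rangle):u\in H^N\}$. If $(e_i,\xi)\in\mathcal G_N$, then $\langle\beta,e_i\rangle+\xi$ is an unbiased mean-square limit of linear statistics. Let $\xi_{N,i}$ be the $\xi$ of least variance with this property.

The GLS estimator *exists* if all the $\xi_{N,i}$ exist and $\sum_iE\xi_{N,i}^2<\infty$. It is then $\widehat\beta_N^{\,\rm GLS}=\beta+\sum_i\xi_{N,i}e_i$, and its covariance is denoted by $V_N$. In the nonsingular finite-dimensional case, the Gauss–Markov theorem identifies it with the usual estimator, and $V_N=(\mathbf X_N^*\mathbf C_N^{-1}\mathbf X_N)^{-1}$.

**Proposition 1.** *Suppose that the GLS estimator exists for some $N_0$. Then it exists for all $N\ge N_0$. If $\|V_N\|=O(1/N)$ and $\operatorname{tr}V_{N_0}^{1-\gamma}<\infty$ for some $\gamma\in(0,1)$, then*

$$\|\widehat\beta_N^{\,\rm GLS}-\beta\|=o(N^{-\gamma/2}\log^2N)\quad\text{a.s.}$$

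*If $\dim K<\infty$, one may take $\gamma=1$.*

*Proof.* The spaces $\mathcal G_N$ increase, which gives existence. For $N\le N'\le M$, the pair $(0,\xi_{N,i}-\xi_{N',i})$ belongs to $\mathcal G_M$. By minimality, its second component is orthogonal to every $\xi_{M,j}$. So $V_N$ decreases, and each sequence $(\xi_{N,i})_N$ has orthogonal increments.

If $\lambda_i$ are the eigenvalues of $V_{N_0}$, the min–max principle gives $\operatorname{tr}V_N\le\sum_i\min(\lambda_i,c/N)=O(N^{-\gamma})$.

For orthogonal $\eta_1,\dots,\eta_n$, the Rademacher–Menshov inequality states that $E\max_{l\le n}(\eta_1+\dots+\eta_l)^2\le(\log_24n)^2\sum_lE\eta_l^2$. Applied to each coordinate, it yields

$$E\max_{2^j\le N\le2^{j+1}}\|\widehat\beta_N^{\,\rm GLS}-\beta\|^2=O(j^22^{-\gamma j}).$$

Divide by $j^42^{-\gamma j}$ and sum over $j$. ∎

By Remark 2, the case $\gamma=1$ contains Theorem 2 of RME.

## 4 Estimation under unknown error distribution

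Put $c_n=\max(1,\|X_1\|,\dots,\|X_n\|)$, $w_n=c_n^{-2}$ and $W_N=\sum_{n\le N}w_n$.

**Assumption B3.** $\sum_nc_n^{-2}=\infty$.

This holds, for instance, if $\|X_n\|^2=O(n\log n)$, and in particular if $\|\mathbf X_N^*\mathbf X_N\|=O(N)$. It is the only one of B1–B3 not implied by the hypotheses of RME. Section 5 shows that it is needed.

### 4.1 Residual analysis

For $m\ge2$, let $N_m$ be the first $N$ with $W_N\ge m^{60}$. With $N=N_m$ and $W=W_N$, compute

$$\widetilde\beta=\arg\min_{b\in K}\Big\{\sum_{n\le N}w_n\|Y_n-X_nb\|^2+W^{1/2}\|b\|^2\Big\},\qquad\widetilde\varepsilon_n=Y_n-X_n\widetilde\beta.$$

Let $W'=\sum_{t=m}^Nw_t$. Define $\widehat\mu_m$ as the probability on $H^m$ that gives mass $w_t/W'$ to the residual block $\widetilde\varepsilon_{t,m}$, for $m\le t\le N$. It estimates the law $\mu_m$ of $\boldsymbol\varepsilon_m$. The next lemma does not require $\widetilde\beta$ to be consistent.

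**Lemma 3.** *Assume B1 and B3. For each $m\geq2$, let $\Phi_m$ map $H^m$ into a separable Hilbert space, with $\sup\|\Phi_m\|\cdot\operatorname{Lip}(\Phi_m)\le m^2$. Put*

$$A_m=\int\Phi_m\otimes\Phi_m\,d\mu_m,\qquad\widehat A_m=\int\Phi_m\otimes\Phi_m\,d\widehat\mu_m.\tag{7}$$

*Then, almost surely, $\|\widehat A_m-A_m\|\le m^{-10}$ for all large $m$.*

*Proof.* Let $G=\sum_{n\le N}w_nX_n^*X_n$, $\zeta=\sum_{n\le N}w_nX_n^*\varepsilon_n$ and $\lambda=W^{1/2}$. Then

$$d:=\widetilde\beta-\beta=(G+\lambda I)^{-1}(\zeta-\lambda\beta).$$

Lemma 1, with blocks of length one, gives $E\|\zeta\|^2\le\Theta^2\sum w_n^2c_n^2=\Theta^2W$. Since $x/(x+\lambda)^2\le1/(4\lambda)$ for $x\ge0$,

$$E\langle Gd,d\rangle\le\tfrac14(\Theta^2+\|\beta\|^2)W^{1/2}.\tag{8}$$

The weights are nonincreasing, so

$$\sum_{t=m}^Nw_t\|\widetilde\varepsilon_{t,m}-\varepsilon_{t,m}\|^2\le m\sum_{n\le N}w_n\|X_nd\|^2=m\langle Gd,d\rangle.\tag{9}$$

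The map $h=\Phi_m\otimes\Phi_m$ is $2m^2$-Lipschitz in the Hilbert–Schmidt norm. Let $A_m^\circ=\sum_{t=m}^N(w_t/W')h(\varepsilon_{t,m})$, whose mean is $A_m$. By (9) and Jensen's inequality,

$$E\|\widehat A_m-A_m^\circ\|\le2m^2\big(mE\langle Gd,d\rangle/W'\big)^{1/2}.$$

By Lemma 1 and $w_t\le1$,

$$E\|A_m^\circ-A_m\|\le2m^3\Theta\,(W')^{-1/2}.$$

Now $W'\ge W-m\ge W/2$. Using (8), we obtain $E\|\widehat A_m-A_m\|\le cm^3W^{-1/4}\le cm^{-12}$, where $c$ depends only on $\Theta$ and $\|\beta\|$. Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

This bound is transferred to minimizers by the following lemma.

**Lemma 4.** *Let $J$ and $\widehat J$ be functions on a Hilbert space, each the sum of $m^{-1}\|\cdot\|^2$ and a nonnegative continuous convex function. Suppose that $J(0),\widehat J(0)\le m^2$, and that $|\widehat J(g)-J(g)|\le\Delta(\|g\|+m)^2$ for all $g$. Then their minimizers $f$ and $\widehat f$ satisfy*

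$$|\widehat J(\widehat f)-J(f)|\le4m^3\Delta,\qquad m^{-1}\|\widehat f-f\|^2\le J(\widehat f)-J(f)\le8m^3\Delta.$$

*Proof.* Strong convexity gives existence, uniqueness and the lower bound on $J(\widehat f)-J(f)$. Comparison with $0$ shows that both minimizers have norm at most $m^{3/2}$. So $|\widehat J-J|\le4m^3\Delta$ at both points, which gives the two upper bounds. ∎

### 4.2 The updating rule

The speed at which information accumulates is unknown, so the truncation order must be chosen from the data. Suppose that, for $2\le k\le m$, an estimate $\widehat T_{k,m}$ of $P_k\beta$ and a risk estimate $\widehat r_{k,m}$ are computed from $\mathbf Y_{N_m}$. Let $\Pi_k$ be the metric projection onto $B_k$. For $s\in[1,2]$, define

$$\widehat\tau_k(s)=\inf\{m\ge k:\widehat r_{k,m}\le sk^{-2}\},\qquad\overline\beta_k=\int_1^2\Pi_k\widehat T_{k,\widehat\tau_k(s)}\,ds.\tag{10}$$

Level $k$ is *complete* at time $N$ if $\widehat\tau_k(1)<\infty$ and $N_{\widehat\tau_k(1)}\le N$. In that case $\overline\beta_k$ is a finite weighted average, computed from the first $N$ responses and regressors. Set

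$$\widehat\beta_N=\overline\beta_{k(N)},\tag{11}$$

where $k(N)$ is the largest complete level. If no level is complete, set $\widehat\beta_N=0$.

Averaging over the threshold controls the dependence between the selected index and the errors.

**Lemma 5.** *Fix $\beta$ and the error distribution. Suppose that there are nonrandom $r_{k,m}\geq0$, random $T_{k,m}\in K$, and a constant $c$, such that:*

*(a) $r_{k,m}\to0$ as $m\to\infty$, for every $k$;*

*(b) $E\|T_{k,m}-P_k\beta\|^2\le c\,r_{k,m}$ whenever $m\ge k\ge\|\beta\|$;*

*(c) almost surely, $\max_{k\le m}|\widehat r_{k,m}-r_{k,m}|\le m^{-5}$ for all large $m$, and $\max_{k\le m}\|\widehat T_{k,m}-T_{k,m}\|\to0$.*

*Then $\widehat\beta_N\to\beta$ almost surely.*

*Proof.* By (a) and (c), almost surely every level is eventually complete. Hence $k(N)\to\infty$.

Define $\tau_k(s)$ as in (10), with $r_{k,m}$ in place of $\widehat r_{k,m}$. This index is finite and nonrandom. By (b), the variables

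$$Z_k=\int_1^2\|T_{k,\tau_k(s)}-P_k\beta\|\,ds$$

satisfy $EZ_k^2\le2ck^{-2}$ for $k\ge\|\beta\|$. Thus $Z_k\to0$ almost surely.

If $\widehat\tau_k(s)\ne\tau_k(s)$, then $sk^{-2}$ lies between $\widehat r_{k,m}$ and $r_{k,m}$ for some $m\ge k$. By (c), for large $k$, the set of such $s$ has measure at most $k^2\sum_{m\ge k}m^{-5}=O(k^{-2})$. On this set, the integrand in (10) is within $2k$ of $P_k\beta$. Outside it, we use that $\Pi_k$ is $1$-Lipschitz and fixes $P_k\beta$. Therefore, almost surely,

$$\|\overline\beta_k-P_k\beta\|\le O(k^{-1})+\sup_{m\ge k}\|\widehat T_{k,m}-T_{k,m}\|+Z_k\longrightarrow0.$$

Finally, $P_k\beta\to\beta$. ∎

### 4.3 The plug-in generalized least-squares estimator

Let $\Phi_m$ be the metric projection of $H^m$ onto its ball of radius $m^2$. Then $\widehat A_m$ in (7) is the weighted second-moment operator of the clipped residual blocks. Take

$$\widehat T_{k,m}=U_{k,m}(\widehat A_m)\mathbf Y_m,\qquad\widehat r_{k,m}=r_{k,m}(\widehat A_m).\tag{12}$$

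**Theorem 2.** *Under B1–B3, the estimator defined by (10)–(12) is strongly consistent. It uses no knowledge of the error distribution.*

*Proof.* We apply Lemma 5 with

$$r_{k,m}=r_{k,m}(A_m),\qquad T_{k,m}=U_{k,m}(A_m)\big(\mathbf X_m\beta+\Phi_m(\boldsymbol\varepsilon_m)\big).$$

The vector $\Phi_m(x)$ is $x$ times a number in $[0,1]$, so $A_m\le\mathbf C_m$. Hence (a) follows from Lemma 2. Condition (b) is (6).

For (c), note that $P(\|\boldsymbol\varepsilon_m\|>m^2)\le m^{-3}E\|\varepsilon_1\|^2$. Together with Lemma 3, this shows that almost surely, for all large $m$,

$$\Phi_m(\boldsymbol\varepsilon_m)=\boldsymbol\varepsilon_m\quad\text{and}\quad\|\widehat A_m-A_m\|\le m^{-10}.$$

Fix such an $m$ and any $k\le m$. Lemma 4 applies to $J_{A_m}$ and $J_{\widehat A_m}$, with $\Delta=m^{-10}$ and minimizers $u$ and $\widehat u$. It gives $|\widehat r_{k,m}-r_{k,m}|\le4m^{-7}\le m^{-5}$. Since $J_{A_m}$ is quadratic, it also gives

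$$\sum_{i\le k}\big\{\|\mathbf X_m^*(\widehat u_i-u_i)\|^2+m^{-1}\|\widehat u_i-u_i\|^2\big\}\le J_{A_m}(\widehat u)-J_{A_m}(u)\le8m^{-7}.$$

From (5) and $\|\boldsymbol\varepsilon_m\|\le m^2$, we conclude that

$$\|\widehat T_{k,m}-T_{k,m}\|\le\sqrt8\,\big(m^{-7/2}\|\beta\|+m^{-1}\big).$$

This proves (c). ∎

### 4.4 An estimator that is consistent whenever possible

For non-Gaussian errors, $\beta$ may be estimable although B2 fails. For example, let $K=H=\mathbb R$ and $X_n=1/n$, with i.i.d. errors uniform on $[-1,1]$. The information is finite. Nevertheless, the intervals $\{b:|Y_n-b/n|\le1,\ n\le N\}$ shrink to $\beta$, by the second Borel–Cantelli lemma. All such cases are covered by replacing the linear maps (3) with nonlinear ones.

Fix an orthonormal basis of $H$. For a sequence $x$ of elements of $H$, let $\pi_jx$ list the first $j$ coordinates of its first $j$ entries. Let $\mathcal F_m$ be the reproducing kernel Hilbert space on $H^m$ with kernel

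$$\kappa_m(x,y)=1+\sum_{j=1}^m\exp\big(-\|\pi_jx-\pi_jy\|^2/2\big).$$

In this subsection, $\Phi_m(x)=\kappa_m(x,\cdot)$. The following properties will be used.

- **(F1)** $\|\Phi_m(x)\|^2=m+1$ and $\|\Phi_m(x)-\Phi_m(y)\|^2\le m\|\pi_mx-\pi_my\|^2$. So Lemma 3 applies, and every element of $\mathcal F_m$ is a bounded continuous function of $\pi_mx$.
- **(F2)** Translations of the argument are isometries of $\mathcal F_m$, because $\kappa_m$ is translation invariant.
- **(F3)** The constant $1$ has norm at most $1$. For $j\le m$, $\mathcal F_j\subset\mathcal F_m$, and the inclusion does not increase norms. Both facts follow from the theorem on sums of kernels (Aronszajn, 1950).
- **(F4)** $\bigcup_m\mathcal F_m$ is dense in $L^2(Q)$, for every Borel probability $Q$ on $H^{\mathbb N}$.

To see (F4), note that the square-integrable functions of $\pi_j$, $j\ge1$, are dense by martingale convergence. Moreover, translates of the Gaussian function span a dense subspace of $L^2$ of any probability on $\mathbb R^d$. Indeed, a finite signed measure whose Gaussian convolution vanishes has zero Fourier transform.

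Identify $f=(f_i)_{i\le k}\in\mathcal F_m^k$ with the function $\sum_if_ie_i$, and write $\|f\|^2=\sum_i\|f_i\|_{\mathcal F_m}^2$. Define

$$J_{k,m}(f)=\sup_{b\in B_k}\int\|f(\mathbf X_mb+x)-P_kb\|^2\,\mu_m(dx)+m^{-1}\|f\|^2.\tag{13}$$

The next lemma turns pointwise consistency into a bound that is uniform over balls.

**Lemma 6.** *If $\beta$ is estimable, then $\min J_{k,m}\to0$ as $m\to\infty$, for every $k$.*

*Proof.* With the weak topology, $B_k$ is compact and metrizable, and it has the same Borel sets as in the norm topology. The set $\mathcal M$ of probabilities on $B_k$ is therefore convex and weakly compact.

Let $\mathcal F=\bigcup_m\mathcal F_m^k$, a vector space by (F3). For $f\in\mathcal F_m^k$, put

$$R(f,b)=E\|f(\mathbf X_mb+\boldsymbol\varepsilon_m)-P_kb\|^2.$$

This is convex in $f$. It is weakly continuous on $B_k$, by (F1) and dominated convergence, since $\pi_m\mathbf X_m$ and $P_k$ have finite rank.

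We use the minimax theorem of Fan (1953). It allows the interchange of infimum and maximum for a real function that is convex on a convex set in one variable, and concave and upper semicontinuous on a compact convex set in the other. Thus

$$\inf_{f\in\mathcal F}\sup_{b\in B_k}R(f,b)=\max_{\nu\in\mathcal M}\inf_{f\in\mathcal F}\int R(f,b)\,\nu(db).\tag{14}$$

Fix $\nu$, draw $b$ from $\nu$ independently of the errors, and generate the responses with parameter $b$. Let $T_N$ be weakly consistent. By bounded convergence, $E\|P_k\Pi_kT_N(\mathbf Y_N)-P_kb\|^2\to0$. By (F4), applied to the marginal law of the responses, each statistic $P_k\Pi_kT_N$ is an $L^2$ limit of elements of $\mathcal F$. So both sides of (14) vanish.

Finally, for $f\in\mathcal F_j^k$ and $m\ge j$, (F3) gives

$$\min J_{k,m}\le\sup_{b\in B_k}R(f,b)+m^{-1}\|f\|_{\mathcal F_j^k}^2.$$

Let $m\to\infty$, and then take the infimum over $f$. ∎

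Let $\widehat J_{k,m}$ be (13) with $\widehat\mu_m$ in place of $\mu_m$, and let $\widehat f_{k,m}$ be its minimizer. Take

$$\widehat T_{k,m}=\widehat f_{k,m}(\mathbf Y_m),\qquad\widehat r_{k,m}=\min\widehat J_{k,m}.\tag{15}$$

**Theorem 3.** *Assume B3. The estimator defined by (10), (11) and (15) does not depend on the error distribution. It is strongly consistent under every error distribution that satisfies B1 and for which $\beta$ is estimable.*

*Proof.* Let $f_{k,m}$ minimize $J_{k,m}$. We apply Lemma 5 with $r_{k,m}=\min J_{k,m}$ and $T_{k,m}=f_{k,m}(\mathbf Y_m)$. Condition (a) is Lemma 6. Condition (b) holds with $c=1$, by taking $b=\beta$ in (13).

For $b\in B_k$ and $f\in\mathcal F_m^k$, put $h_i(x)=f_i(\mathbf X_mb+x)-\langle b,e_i\rangle$. By (F2) and (F3), $h=(h_i)_{i\le k}$ belongs to $\mathcal F_m^k$, and $\|h\|\le\|f\|+k$. The integral in (13) equals $\sum_i\langle A_mh_i,h_i\rangle$. Its empirical version equals $\sum_i\langle\widehat A_mh_i,h_i\rangle$. Hence

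$$|\widehat J_{k,m}(f)-J_{k,m}(f)|\le\|\widehat A_m-A_m\|\,(\|f\|+m)^2.$$

Both functions are locally Lipschitz, and equal $k^2$ at zero. By Lemmas 3 and 4 and (F1), almost surely, for all large $m$ and all $k\le m$,

$$|\widehat r_{k,m}-r_{k,m}|\le4m^{-7},\qquad\|\widehat T_{k,m}-T_{k,m}\|^2\le8(m+1)m^{-6}.$$

This proves (c). The same use of Lemma 4 shows that $\widehat f_{k,m}$ and $\widehat r_{k,m}$ depend continuously on $\widehat A_m$, so the estimator is Borel. ∎

## 5 Sharpness of the conditions

**Theorem 4.** *Let $\dim H=\infty$. There is a family $\mathcal E$ of distributions of i.i.d. centered Gaussian errors, each with injective covariance, with the following properties.*

*(i) Let $1\le a_1\le a_2\le\cdots$ and $\sum a_n^{-2}<\infty$. There are regressors $X_n$, of Hilbert–Schmidt norm at most $a_n$, for which B2 holds throughout $\mathcal E$, but no estimator is weakly consistent throughout $\mathcal E$.*

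*(ii) There are Hilbert–Schmidt regressors for which B2 and B3 hold throughout $\mathcal E$, and $\beta$ is recovered exactly from $Y_1$ when the error distribution is known. Yet, for every sequence $\alpha_N\downarrow0$, no estimator satisfies $P(\|T_N-\beta\|\le\alpha_N)\to1$ for all $\beta$ and all distributions in $\mathcal E$.*

*Proof.* **The family.** Identify $H$ with $L^2(0,1)$. Label the indicators of the intervals $(4^{-i},2\cdot4^{-i})$, $i\ge1$, as $\psi_{j,l}$, with $j\ge1$ and $l\ge0$. They are orthogonal, and $\sum_{j,l}\|\psi_{j,l}\|^2<1$.

Let $v_j=(v_{j,l})_{l\ge1}$ be finitely supported sequences with $\sum_j\|v_j\|_{\ell^2}^2\|\psi_{j,0}\|^2<\infty$. The family $\mathcal E$ consists of the laws of

$$\varepsilon_n=\mathcal W_n+\sum_{j\ge1}\Big(z_{n,j}\psi_{j,0}+\sum_{l\ge1}\xi_{n,j,l}\psi_{j,l}\Big),\tag{16}$$

with $z_{n,j}=\sum_lv_{j,l}\xi_{n,j,l}$. Here the $\mathcal W_n$ are Brownian motions and the $\xi_{n,j,l}$ are standard normal, all independent. The Brownian term makes the covariance injective.

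If $t$ is the left endpoint of the interval of $\psi_{j,l}$, put $u_{j,l}^h=h^{-1}(1_{(t,t+h)}-1_{(t-h,t)})$. Let $u_j^h=u_{j,0}^h-\sum_{l\geq1}v_{j,l}u_{j,l}^h$. For fixed $j$ and small $h$,

$$\langle u_j^h,\psi_{j',0}\rangle=1_{\{j=j'\}},\qquad\langle u_j^h,\varepsilon_n\rangle=\langle u_j^h,\mathcal W_n\rangle.$$

The last variable tends to zero as $h\to0$, almost surely and in $L^2$. Consequently, whenever $X_nb=\sum_jx_j\psi_{j,0}$,

$$x_j=\lim_{h\to0}\langle u_j^h,X_nb+\varepsilon_n\rangle\ \text{ a.s.},\qquad X_nb\ne0\ \Longrightarrow\ \mathcal I(b)=\infty.\tag{17}$$

**Mixtures.** Call $((\xi_{n,j,l})_{l\ge1},z_{n,j})_{n\ge1}$ the $j$-th block. For an integer $D\geq1$, let $\Lambda_D$ be its law when $v_{j,1},\dots,v_{j,D}$ are drawn independently from $\mathcal N(0,1/D)$ and the other entries vanish. Let $\Lambda_\infty$ be the law under which the $z_{n,j}$ are i.i.d. standard normal, independent of the $\xi_{n,j,l}$.

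Let $d(D,N)$ be the total variation distance between $\Lambda_D$ and $\Lambda_\infty$, restricted to times $n\le N$. It is nondecreasing in $N$. Under $\Lambda_D$, given the $\xi_{n,j,l}$, the vector $(z_{n,j})_{n\le N}$ is centered Gaussian with covariance

$$\Big(D^{-1}\sum_{l\le D}\xi_{n,j,l}\,\xi_{n',j,l}\Big)_{n,n'\le N}.$$

This matrix tends almost surely to the identity as $D\to\infty$. Scheffé's lemma and dominated convergence give

$$\lim_{D\to\infty}d(D,N)=0\quad\text{for every }N.\tag{18}$$

For $\mathbf D=(D_j)_{j\ge1}$, let $Q_{\mathbf D}$ be the law of the sequence on the right of (16), with independent blocks of laws $\Lambda_{D_j}$. The summability condition on the random $v_j$ holds almost surely, because $E\|v_j\|_{\ell^2}^2=1$. For every event $S$ determined by the first $N$ terms,

$$|Q_{\mathbf D}(S)-Q_{\mathbf D'}(S)|\le\sum_{j:\,D_j\ne D_j'}\big\{d(D_j,N)+d(D_j',N)\big\},\tag{19}$$

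where $d(\infty,N)=0$.

**Proof of (i).** Relabel the basis of $K$ as $\{e_{n,j}\}_{n,j\ge1}$, and put

$$X_nb=a_n\sum_j\langle b,e_{n,j}\rangle\psi_{j,0}.$$

The Hilbert–Schmidt norm is at most $a_n$, and B2 follows from (17). Suppose that $T_N$ is weakly consistent throughout $\mathcal E$. Let $S_N=\{\|T_N\|>1/(4a_1)\}$.

If all the $D_j$ are finite, $Q_{\mathbf D}$ is a mixture of laws of the responses with $\beta=0$. By dominated convergence,

$$Q_{\mathbf D}(S_N)\to0.\tag{20}$$

Suppose instead that exactly one entry $D_j$ is infinite. Then $Q_{\mathbf D}$ is a mixture of laws of the responses with $v_j=0$ and

$$\beta=\sum_na_n^{-1}z_{n,j}\,e_{n,j}.$$

This random parameter is independent of the errors. It belongs to $K$ almost surely, because $\sum a_n^{-2}<\infty$. Since $\|\beta\|\ge|z_{1,j}|/a_1$, consistency gives

$$\liminf_NQ_{\mathbf D}(S_N)\ge P(|z_{1,j}|>1/4)>3/4.\tag{21}$$

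Start from $D_j=j$ for all $j$, with $j_0=0$ and $n_0=1$. At stage $i\ge1$, do the following.

1. By (18), choose $j_i>j_{i-1}$ such that $d(D,n_{i-1})\le2^{-i-3}$ for all $D\ge j_i$.
2. Temporarily set $D_{j_i}=\infty$. By (21), choose $n_i>n_{i-1}$ with $Q_{\mathbf D}(S_{n_i})>3/4$.
3. By (18), give $D_{j_i}$ a finite value, at least $j_i$, with $d(D_{j_i},n_i)\le1/8$.

After stage $i$, the event $S_{n_i}$ has probability greater than $5/8$, by (19). Again by (19), all later stages together change this probability by at most $\sum_{i'>i}2\cdot2^{-i'-3}\le1/8$.

The limiting sequence $\mathbf D$ has only finite entries, and $Q_{\mathbf D}(S_{n_i})\ge1/2$ for every $i$. This contradicts (20).

**Proof of (ii).** Put $X_1b=\sum_j\langle b,e_j\rangle\psi_{j,0}$, and $X_n=0$ for $n\ge2$. Then B3 holds, while B2 and exact recovery follow from (17).

Choose $n_j\uparrow\infty$ with $\alpha_{n_j}\le4^{-j}$, and finite $D_j$ with $d(D_j,n_j)\le1/j$. Draw the errors from $Q_{\mathbf D}$. Independently, draw $\beta=\sum_jb_je_j$, with independent $b_j\sim\mathcal N(0,4^{-j})$.

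Replacing $D_j$ by $\infty$ changes the joint law of $(\beta,\mathbf Y_{n_j})$ by at most $1/j$ in total variation. After this replacement, $b_j$ enters the data only through $b_j+z_{1,j}$. Given this sum and all the remaining independent variables, $b_j$ is Gaussian with variance at least $4^{-j}/2$. It therefore falls within $4^{-j}$ of any given point with conditional probability at most $2^{1-j}$.

Hence, under the original mixture, every estimator satisfies

$$P(\|T_{n_j}-\beta\|\le\alpha_{n_j})\le j^{-1}+2^{1-j}\longrightarrow0.$$

If the estimator had the stated property, this probability would tend to one, by dominated convergence. ∎

**Corollary 1.** *Let $\dim H=\infty$ and $1\le a_1\le a_2\le\cdots$. The following are equivalent.*

*(a) $\sum_na_n^{-2}=\infty$.*

*(b) For every sequence of Hilbert–Schmidt regressors with $\|X_n\|\le a_n$, a single estimator is strongly consistent under all ARH(1) error distributions for which $\beta$ is estimable.*

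*Proof.* Under (a), $c_n\le a_n$ gives B3, and Theorem 3 applies by Remark 1. If (a) fails, use Theorem 4(i). Its errors are ARH(1) with $\rho=0$, and $\beta$ is estimable under each of them by Theorem 1. ∎

## 6 Final comments

Under B3, ignorance of the ARH(1) error distribution does not reduce the set of models in which the regression parameter can be consistently estimated. Within that set, almost sure convergence is always attainable. For Gaussian errors the set is described exactly by B2, and regularized plug-in GLS is consistent on all of it.

The estimators of Section 4 are built for consistency under minimal assumptions. They use a long record to learn the error distribution, and apply the resulting filter to a much shorter initial segment. The exponent in the definition of $N_m$ has not been optimized, and no efficiency is claimed. By Theorem 4(ii), any convergence rate requires further assumptions.

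The series test is exact as a condition on the envelope of the regressor norms. Particular designs of faster growth may still allow adaptation. Long-memory errors are covered by Section 3, but not by Section 4.

## References

Aronszajn N (1950) Theory of reproducing kernels. Trans Amer Math Soc 68:337–404

Bickel PJ (1982) On adaptive estimation. Ann Statist 10:647–671

Bosq D (2000) Linear Processes in Function Spaces. Springer, New York

Bousquet O, Elisseeff A (2002) Stability and generalization. J Mach Learn Res 2:499–526

Drygas H (1976) Weak and strong consistency of the least squares estimators in regression models. Z Wahrsch Verw Gebiete 34:119–127

Fan K (1953) Minimax theorems. Proc Natl Acad Sci USA 39:42–47

Gretton A, Borgwardt KM, Rasch MJ, Schölkopf B, Smola A (2012) A kernel two-sample test. J Mach Learn Res 13:723–773

Harrach B, Jahn T, Potthast R (2020) Beyond the Bakushinskii veto: regularising linear inverse problems without knowing the noise distribution. Numer Math 145:581–603. arXiv:1811.06721

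Lai TL, Robbins H, Wei CZ (1979) Strong consistency of least squares estimates in multiple regression II. J Multivariate Anal 9:343–361

Li KC (1984) Regression models with infinitely many parameters: consistency of bounded linear functionals. Ann Statist 12:601–611

Ornstein DS, Weiss B (1990) How sampling reveals a process. Ann Probab 18:905–930

Ovalle-Muñoz DP, Ruiz-Medina MD (2024) Manifold functional multiple regression model with LRD error term. arXiv:2402.08569

Ruiz-Medina MD, Miranda D, Espejo RM (2019) Dynamical multiple regression in function spaces, under kernel regressors, with ARH(1) errors. Test 28:943–968. arXiv:1808.01655

Verzelen N, Gassiat E (2018) Adaptive estimation of high-dimensional signal-to-noise ratios. Bernoulli 24:3683–3710

Wu WB (2005) Nonlinear system theory: another look at dependence. Proc Natl Acad Sci USA 102:14150–14154
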